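# Modular Neural Collapse in Non-Parallel Cumulative Link Models: How Ordinal Regression Learns the Label Modulo $m$

Claude

*Autonomous unpublished manuscript*

## Abstract

In Ordinal Neural Collapse (ONC), the class means of a cumulative link model lie on a line in the order of their labels. The model in which ONC was proved has only one classifier vector, shared by all thresholds. We ask whether the ordered line is still learned when each threshold has its own vector, subject only to the predicted probabilities being nonnegative. Within the Unconstrained Feature Model (UFM), we find a different structure, which we call Modular Neural Collapse (MNC). Take $Q$ balanced classes, evenly spaced thresholds on a fixed interval, a fixed feature dimension $p$, and any fixed positive weight decay. As $Q\to\infty$, the class means of every global minimizer concentrate on $p+1$ points and visit them cyclically. Apart from $o(Q)$ interruptions, the features thus encode the label modulo $p+1$, although the task contains no period. When the dimension is not a constraint, every period $m\ge2$ occurs on an explicit interval of regularization strengths. The proof connects the UFM with the Coulomb energy of points on a circle. For fixed $Q$ and arbitrary class sizes, we also show that the first nontrivial solution encodes the parity of the label, and that, for symmetric links and $p\ge Q$, vanishing regularization makes the class means linearly independent.

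## 1 Introduction

The last-layer features of well-trained classifiers concentrate at their class means, which form a regular simplex for balanced data (Papyan et al., 2020). This phenomenon is called **Neural Collapse (NC)**. It is commonly studied in the **Unconstrained Feature Model (UFM)**, where the features are optimized as free variables (Mixon et al., 2022).

Ma, Obuchi and Tanaka (2025) carried this analysis over to **Ordinal Regression (OR)** with the Cumulative Link Model (CLM). They proved that the features collapse to their class means (ONC1), that the means lie on a line (ONC2), and that they appear on it in label order (ONC3). This geometry has since been used as a prior for representation learning (Son et al., 2026).

Their CLM makes the *parallel* assumption, also known as proportional odds: all thresholds share one classifier vector. The loss therefore sees only one direction of the feature space. It is natural to ask whether the ordered line comes from the ordinal likelihood or from this assumption. We remove the assumption, while still forbidding the cumulative probabilities to cross.

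In the many-class regimes studied below, the outcome is **Modular Neural Collapse (MNC)** with some period $m$. It has three properties:

- **(MNC1) Within-class Collapse:** *the optimal features of each class coincide.*
- **(MNC2) Collapse to a Cycle:** *the means of classes $q$ and $q+m$ merge, and $m$ consecutive means form an explicit simplex.*
- **(MNC3) Collapse to a Residue Class:** *near the true label, the model assigns probability only to labels congruent to it modulo $m$.*

The period is selected by the feature dimension or by the regularization (Theorem 4.3), and the limiting geometry is the same for the logit, probit and clog-log links. We also treat both ends of the regularization path for fixed $Q$. One end gives a line without the order (Theorem 4.2), and the other gives correct predictions without the line (Theorem 4.4).

## 2 Related work

**NC and UFM.** The closest work is Ma et al. (2025), whose loss and fixed-threshold design we retain. For softmax classification with many more classes than dimensions, the class means spread out over a sphere (Jiang et al., 2024). In our setting they merge into $p+1$ points. Our proof for vanishing regularization uses the margin argument of Rosset et al. (2003) and the polar-factor certificate of Thrampoulidis et al. (2022). An unweighted version of the sign matrix that appears there was analyzed by Forster et al. (2003).

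**Non-parallel CLMs.** Threshold-specific coefficients are standard in statistics, where they are known to permit negative fitted probabilities (Peterson and Harrell, 1990; Williams, 2006). Lu et al. (2022) study them in linear and deep models. They report that, with the related immediate-threshold loss, untying the coefficients could increase even the training error. To our knowledge, the optimal features of non-parallel CLMs have not been determined before.

**Periodic representations.** Periodic features occur in networks trained on modular arithmetic (Nanda et al., 2023) and in language models (Kantamneni and Tegmark, 2025). Karkada et al. (2026) and Hindupur et al. (2026) derive Fourier features from translation symmetry. Such symmetry makes Fourier modes natural, but does not by itself lock their frequencies to the $m$th roots of unity. We prove this locking with the linear programming method of Yudin (1993) and Cohn and Kumar (2007). In particular, Lemma A.1 is an explicit one-parameter version of the Hermite interpolant by which Cohn and Kumar prove that regular polygons minimize energy.

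## 3 Formulation

**OR.** There are $Q\ge2$ ordered classes. Class $q$ has $n_q\ge1$ samples, $N=\sum_qn_q$, and $\alpha_q=n_q/N$. We write $A=\operatorname{diag}(\sqrt{\alpha_q})$.

**Non-parallel CLM.** Let $g$ be a distribution function whose density $f$ is positive, continuously differentiable and log-concave. As in the fixed-threshold experiments of Ma et al., the thresholds $b_0<\dots<b_Q$ are fixed and finite. Threshold $k$ has its own vector $w_k\in\mathbb R^p$, and a feature $h$ is assigned the probabilities
$$\Pr(y=q\mid h)=g(b_q-w_q^\top h)-g(b_{q-1}-w_{q-1}^\top h).$$
The parallel CLM is the case $w_0=\dots=w_Q$. Put $\ell(l,u)=-\log[g(u)-g(l)]$ for $l<u$, and $\ell=+\infty$ otherwise.

**UFM for the non-parallel CLM.** We minimize
$$\mathcal J=\frac1N\sum_{q,i}\ell\big(b_{q-1}-w_{q-1}^\top h_{q,i},\;b_q-w_q^\top h_{q,i}\big)+\frac{\lambda_w}2\sum_{k=0}^Q\|w_k\|^2+\frac{\lambda_h}{2N}\sum_{q,i}\|h_{q,i}\|^2,\tag{1}$$
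where $\lambda_w,\lambda_h>0$, under the *non-crossing constraint*
$$b_{j-1}-w_{j-1}^\top h_{q,i}\le b_j-w_j^\top h_{q,i}\qquad\text{for all }j,q,i.\tag{2}$$
This says exactly that no label receives negative probability on a training input. Throughout, "minimizer" means global minimizer. Up to the rescaling $(w,h)\mapsto(sw,h/s)$, the problem depends on the penalties only through $\lambda=\sqrt{\lambda_w\lambda_h}$.

## 4 Theoretical results based on UFM analysis

We begin with the part of ONC that survives. The convexity of $\ell$ used here is due to Pratt (1981) and Burridge (1981).

**Lemma 4.1 (MNC1).** *With or without (2), a minimizer of (1) exists, and in every minimizer $h_{q,i}=h_q$ is independent of $i$.*

*Proof.* The objective is coercive and lower semicontinuous, and the feasible set is closed, so a minimizer exists.

Write $\Pi=g(u)-g(l)$ and $\mu=(f(u)-f(l))/\Pi$. The second derivative of $\ell$ in the direction $(\dot l,\dot u)$ is
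$$\frac{f(l)f(u)}{\Pi^2}(\dot u-\dot l)^2+\frac{f(u)}\Pi\Big(\mu-\frac{f'(u)}{f(u)}\Big)\dot u^2+\frac{f(l)}\Pi\Big(\frac{f'(l)}{f(l)}-\mu\Big)\dot l^2.\tag{3}$$
All three terms are nonnegative, because $\mu$ is a weighted average of the nonincreasing function $f'/f$ over $[l,u]$. For fixed $(w_k)$, all features of class $q$ therefore minimize the same strictly convex function on the same convex set. ∎

Let $G$ be the $Q\times(Q+1)$ matrix with
$$G_{qk}=\frac{\sqrt{\alpha_q}\,f(b_k)}{g(b_q)-g(b_{q-1})}\quad\text{for }k\in\{q-1,q\},$$
and zeros elsewhere. Let $\lambda_c$ be its largest singular value.

**Theorem 4.2 (Phase transition to parity).** *For $\lambda\ge\lambda_c$, the only minimizer is zero. There is $\lambda_1<\lambda_c$ such that, for $\lambda_1<\lambda<\lambda_c$, every minimizer has the form*
$$h_q=(-1)^qr_q\,a,\qquad w_k=(-1)^{k+1}t_k\,a,\tag{4}$$
*where $a$ is a unit vector and all $r_q,t_k$ are positive. If (2) is dropped, this form holds for all $0<\lambda<\lambda_c$.*

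*Proof.* Rescale so that $\lambda_w=\lambda_h=\lambda$, and first drop (2). Put $r_q=\|h_q\|$ and $t_k=\|w_k\|$. Since $\ell$ is strictly increasing in $l$ and strictly decreasing in $u$, the Cauchy–Schwarz inequality gives
$$\mathcal J\ge J(r,t):=\sum_q\alpha_q\,\ell(b_{q-1}-r_qt_{q-1},\,b_q+r_qt_q)+\frac\lambda2\big(\|Ar\|^2+\|t\|^2\big).$$
Configuration (4) attains equality. Hence the norms of a minimizer minimize $J$ over $r,t\ge0$, and the minimizer attains equality as well.

By convexity,
$$J(r,t)-J(0,0)\ge-(Ar)^\top Gt+\frac\lambda2\big(\|Ar\|^2+\|t\|^2\big)\ge\frac{\lambda-\lambda_c}2\big(\|Ar\|^2+\|t\|^2\big).$$
By (3), the first inequality is strict if some $r_qt_{q-1}$ or $r_qt_q$ is positive. If all these products vanish, the left side equals the penalty. Thus zero is the only minimizer for $\lambda\ge\lambda_c$.

For $\lambda<\lambda_c$, take $Ar$ and $t$ to be nonnegative top singular vectors of $G$ of unit norm. Then
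$$J(\delta r,\delta t)-J(0,0)=(\lambda-\lambda_c)\delta^2+O(\delta^4),$$
so minimizers are nonzero. In the list $t_0,r_1,t_1,\dots,r_Q,t_Q$, a zero next to a positive entry could be increased with a first-order gain and a second-order cost. All entries are therefore positive, and equality in Cauchy–Schwarz forces (4).

As $\lambda\uparrow\lambda_c$, these minimizers stay bounded, and each limit point is a minimizer at $\lambda_c$. They therefore tend to zero uniformly and eventually satisfy (2). The problems with and without (2) then have the same minimizers. ∎

Thus the first structure to be learned is a line with the even classes on one side and the odd classes on the other. To see what follows it, we take many classes.

**Many classes.** Let $\alpha_q=1/Q$ and $b_k=-B+k\Delta$, where $\Delta=2B/Q$ and $B>0$ is fixed. Define
$$\kappa=\frac{2B\lambda}{\sqrt Q},\qquad x_q=\sqrt{\frac{\lambda_h}\kappa}\,h_q,\qquad v_k=-\sqrt{\frac{Q\lambda_w}\kappa}\,w_k.$$
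Then $b_k-w_k^\top h_q=b_k+\Delta\,x_q^\top v_k$. Put
$$R=\frac1{2Q}\Big(\sum_q\|x_q\|^2+\sum_k\|v_k\|^2\Big),\qquad K_{qj}=1+x_q^\top(v_j-v_{j-1}).$$
The penalty equals $\kappa R$. An input of class $q$ gives label $j$ a latent interval of length $\Delta K_{qj}$, so (2) becomes $K_{qj}\ge0$.

**The clock of period $m$.** For $m\ge2$ let
$$\phi(\omega)=\frac1{|1-e^{i\omega}|},\qquad\omega_r=\frac{2\pi r}m,\qquad\Gamma_m(l)=\sum_{r=1}^{m-1}\phi(\omega_r)\cos(l\omega_r),\qquad E_m=\Gamma_m(0).$$
Identify $\mathbb R^{m-1}$ isometrically with $\{\xi\in\mathbb C^{m-1}:\xi_{m-r}=\bar\xi_r\}$, and define
$$x^\circ_q=\big(\sqrt{\phi(\omega_r)}\,e^{iq\omega_r}\big)_{r=1}^{m-1},\qquad v^\circ_k=\big(-i\sqrt{\phi(\omega_r)}\,e^{i(k+1/2)\omega_r}\big)_{r=1}^{m-1}.$$
The $r$th entry of $v_j^\circ-v_{j-1}^\circ$ is $\phi(\omega_r)^{-1/2}e^{ij\omega_r}$. Hence
$$x_q^{\circ\top}x_{q+l}^\circ=\Gamma_m(l),\qquad\|v_k^\circ\|^2=E_m,\qquad K^\circ_{qj}=m\,\mathbf 1[j\equiv q\bmod m].\tag{5}$$
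The last identity shows that the clock is feasible and that $x^\circ_0,\dots,x^\circ_{m-1}$ are affinely independent. From $\sin^2(jt)/\sin t=\sum_{l=1}^j\sin((2l-1)t)$ we also obtain
$$\|x_j^\circ-x_0^\circ\|^2=2\sum_{l=1}^j\cot\frac{(2l-1)\pi}{2m}.\tag{6}$$
This is strictly increasing for $0\le j\le m/2$. In particular, the simplex is not regular when $m\ge4$.

Finally, for $0\le\theta\le1$ define $\kappa_m(\theta)$ by
$$\frac1{\kappa_m(\theta)}=\frac m\pi\int_0^\infty\frac{\sinh(mu)/\sinh u-m+\theta m\tanh^2(u/2)}{\cosh(mu)-1}\,\cosh\frac u2\,du,\tag{7}$$
and let $\mathcal I_m=(\kappa_m(1),\kappa_m(0))$. This interval is nonempty for every $m$. For example,
$$\mathcal I_2=(4/5,\,1),\qquad\mathcal I_3\approx(0.4565,\,0.4949),\qquad\mathcal I_4\approx(0.3077,\,0.3204).$$
As $m\to\infty$, both endpoints are asymptotic to $\pi/(m\log m)$ (Appendix A).

**Theorem 4.3 (MNC).** *Fix $m\ge2$, $B$ and $g$, and let $Q\to\infty$ in either of the following regimes:*

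- **(A)** *$p=m-1$, and $\lambda_w,\lambda_h>0$ are arbitrary fixed numbers.*
- **(B)** *$\kappa\in\mathcal I_m$ is fixed, and $p\ge m-1$ is arbitrary and may grow with $Q$.*

*Then every sequence of minimizers satisfies, for each fixed integer $l$,*
$$\frac1Q\sum_q\big|x_q^\top x_{q+l}-\Gamma_m(l)\big|\to0,\tag{MNC2}$$
$$\frac1Q\sum_q\big|K_{q,q+l}-m\,\mathbf 1[m\text{ divides }l]\big|\to0,\tag{MNC3}$$
*where the sums run over those $q$ with $q,q+l\in\{1,\dots,Q\}$.*

*In regime (A), a single simplex serves all classes. After an orthogonal transformation, there is a map $\sigma:\{1,\dots,Q\}\to\mathbb Z/m\mathbb Z$ with*
$$\frac1Q\sum_q\|x_q-x^\circ_{\sigma(q)}\|^2\to0.\tag{8}$$
*The labels split into $o(Q)$ intervals, on each of which $\sigma(q)\equiv q+\mathrm{const}$ or $\sigma(q)\equiv-q+\mathrm{const}$ modulo $p+1$.*

The proof is in Appendix B; here we describe the mechanism. The likelihood rewards a long interval for the true label. By (2), the extra length must come from other labels, each of which can give up at most what it has. The clock gains $\log m$ by emptying $m-1$ out of every $m$ intervals, and it moves each threshold by only $O(\Delta)$.

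The interval lengths are differences of the penalized vectors $v_k$, so modulating them at frequency $\omega$ costs $\phi(\omega)$. This is the Coulomb potential between the points $1$ and $e^{i\omega}$ of the unit circle. The inequalities $K_{qj}\ge0$ play the role of the positivity conditions in the linear programming bound for that energy. The bound is attained by the regular $m$-gon, whose vertices are the frequencies of the clock.

Since $\sum_{l=0}^{m-1}\Gamma_m(l)=0$, MNC2 implies that the average of $x_q$ over any interval of labels of length proportional to $Q$ tends to zero. In particular, the lowest and the highest tenth of the classes have asymptotically the same average feature.

We next return to fixed $Q$, with arbitrary class sizes and thresholds. Let $Z_{qk}=w_k^\top h_q$, and let $S_{qk}=1$ for $k<q$ and $S_{qk}=-1$ for $k\ge q$.

**Theorem 4.4 (Vanishing regularization).** *Suppose that $f$ is even and $p\ge Q$. For any choice of minimizers as $\lambda\to0$, there are scalars $t\to\infty$ with $Z/t\to S$. Hence, for small $\lambda$, every training input is classified correctly and $h_1,\dots,h_Q$ are linearly independent.*

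The proof is in Appendix C.

One might suspect that the line loses only because (1) charges a shared vector $Q+1$ times. The next result rules this out.

**Proposition 4.5.** *In the many-class setting, replace $\lambda_w$ in (1) by $\lambda_w/(Q+1)$, so that parallel configurations have exactly the objective of Ma et al. Fix $p\ge2$ and $\lambda_w,\lambda_h>0$. Then the minimum under (2) lies below the parallel minimum by at least $\log p-O(1/Q)$.*

*Proof.* By Theorem 4.2 of Ma et al., a parallel minimizer $(w,h_q)$ lies on a line through the origin. Let $z_q=w^\top h_q$, and let $t_0$ be a mode of $f$. Where $|z_q|>B+|t_0|$, the loss is nondecreasing and the penalty is increasing in $|z_q|$. Thus $|z_q|\le B+|t_0|$.

In the orthogonal complement of the line, add $\sqrt\Delta\,x_q^\circ$ to $h_q$ and $-\sqrt\Delta\,v_k^\circ$ to $w_k$, using the clock of period $p$. By (5), constraint (2) holds and the penalty grows by $O(\Delta)$. The interval of each true label becomes $p$ times longer, and its endpoints move by $O(\Delta)$. The claim follows because $\log f$ is Lipschitz on bounded sets. ∎

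## 5 Discussion

**Perspectives and future directions.** The parallel assumption is often justified as a way to keep the predicted probabilities valid. With learned features it does more: a model can satisfy every validity constraint, minimize the penalized likelihood, and still discard the order. Our results therefore give a reason to share the classifier vector or to penalize the differences $w_k-w_{k-1}$, as Lu et al. (2022) do. The competitor in Proposition 4.5 is a discrete helix around the ONC line. Determining the exact minimizer under that normalization would be a natural next step.

**Limitations.** Theorem 4.3 assumes balanced classes and evenly spaced fixed thresholds. It is asymptotic, and for small weight decay regime (A) needs very many classes. It does not exclude $o(Q)$ changes of phase or direction. We do not claim that the intervals $\mathcal I_m$ are maximal, and we have not determined the minimizers between them. All results concern global minimizers of the UFM, and we report no network experiments.

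**Conclusion.** The ordered line of ONC depends on the shared classifier vector. Without it, the ordinal likelihood first learns parity. With many classes, it learns the label modulo a period set by the feature dimension or the regularization.

## A An auxiliary polynomial

**Lemma A.1.** *For each $\kappa_*\in\mathcal I_m$, there are $c>0$ and a trigonometric polynomial $F(\omega)=\sum_{|j|<m}\nu_je^{ij\omega}$ such that:*

1. *$\nu_j=\nu_{-j}>0$ for $|j|<m$, and $m\nu_0=1/\kappa_*$.*
2. *$0\le F(\omega)\le\big(1-c|1-e^{im\omega}|^2\big)\phi(\omega)$ for $0<\omega<2\pi$.*
3. *$F(\omega_r)=\phi(\omega_r)$ for $1\le r<m$, and $\sum_j\nu_j=m\nu_0-E_m$.*

*Proof.* Write $\kappa_*=\kappa_m(\theta)$ with $0<\theta<1$. Put $a=\cosh u$ and $z=\cos\omega$. The substitution $t=\sinh(u/2)$ gives
$$\frac1\pi\int_0^\infty\frac{\cosh(u/2)}{a-z}\,du=\frac1\pi\int_0^\infty\frac{dt}{t^2+\sin^2(\omega/2)}=\phi(\omega).\tag{9}$$
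The range $t\le1$, equivalently $a\le3$, contributes at least half of this integral.

Let $T_m$ be the Chebyshev polynomial. Multiplication by $a-z$ verifies that
$$D_a(z):=\frac{T_m(a)-T_m(z)}{a-z}=\sum_{|j|<m}\frac{\sinh((m-|j|)u)}{\sinh u}\,e^{ij\omega}.$$
Its limit as $u\to0$ is the polynomial
$$P(z)=\frac{1-T_m(z)}{1-z}=\sum_{|j|<m}(m-|j|)e^{ij\omega}=\frac{|1-e^{im\omega}|^2}{|1-e^{i\omega}|^2}.$$
We have $0\le P(z)\le m^2\le P(a)$, and $P$ is increasing on $[1,\infty)$. Define
$$F_u(\omega)=\frac{D_a(z)-P(z)+\theta\tanh^2(u/2)P(z)}{\cosh(mu)-1},\qquad F=\frac1\pi\int_0^\infty F_u\cosh\frac u2\,du.$$
The coefficients of $F_u$ are positive, since $\sinh(ku)\ge k\sinh u$ for $k\ge1$. They are bounded near $u=0$ and are $O(e^{-u})$ at infinity, so the integral converges. Comparison with (7) proves item 1.

Using $\tanh^2(u/2)=(a-1)/(a+1)$, we can rewrite $F_u$ as
$$F_u(\omega)=\frac1{a-z}-\frac{P(z)}{P(a)}\Big(\frac1{a-z}-\frac\theta{a+1}\Big).\tag{10}$$
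The expression in parentheses lies between $(1-\theta)/(a-z)$ and $1/(a-z)$. Hence $F\ge0$, and by (9),
$$\phi-F\ge\frac{1-\theta}{2P(3)}\,P(z)\,\phi\ge\frac{1-\theta}{8P(3)}\,|1-e^{im\omega}|^2\phi.$$
This is item 2.

Since $P(\cos\omega_r)=0$ for $1\le r<m$, equations (9) and (10) give $F(\omega_r)=\phi(\omega_r)$. Summing $F$ over all $m$th roots of unity then gives $m\nu_0=F(0)+E_m$, which completes item 3. ∎

Summing over the $2m$th roots of unity gives $2m\nu_0\le F(0)+E_{2m}$. Together with $F(0)\ge0$, this yields
$$E_m\le1/\kappa_*\le E_{2m}-E_m.$$
Since $E_m=(m/\pi)\log m+O(m)$, the stated asymptotics of $\mathcal I_m$ follow.

## B Derivation of MNC

Take a minimizer, with $Q$ large. In regime (B) let $\kappa_*=\kappa$. In regime (A) fix any $\kappa_*\in\mathcal I_m$. Let $F$ and $\nu_j$ be given by Lemma A.1.

Constants $C$ do not depend on $Q$, on the minimizer, or, in regime (B), on $p$. In both regimes $Q^{-1/2}/C\le\kappa\le\kappa_*$. Put $\varepsilon=Q^{-1/6}\log Q$.

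### B.1 Comparison with the clock

The objective is finite, so every $K_{qq}$ is positive. Define
$$\Lambda=\frac1Q\sum_{q=1}^Q\log\frac{K_{qq}}m,\qquad c_Q=-\frac1Q\sum_{q=1}^Q\log\big(m\Delta f(b_q)\big).$$
For the clock, the true-label interval of class $q$ has length $m\Delta$ and lies within $O(\Delta)$ of $b_q$. Therefore
$$\min\mathcal J\le c_Q+\kappa E_m+C/Q.$$

For the minimizer, this interval has length $\Delta K_{qq}$ and lies within $\Delta(1+\|x_q\|\|v_{q-1}\|+\|x_q\|\|v_q\|)$ of $b_q$. Log-concavity gives $f(t)\le f(b_q)e^{\beta|t-b_q|}$ for all real $t$, where $\beta=\max_{[-B,B]}|f'/f|$. Hence
$$\min\mathcal J\ge c_Q-\Lambda+\kappa R-\beta\Delta(1+2R).$$
Combining the two bounds,
$$\kappa(R-E_m)\le\Lambda+C(1+R)/Q.\tag{11}$$

We now trim the ends of the label range. Let $n=\lceil Q^{1/3}\rceil$. By averaging, there are $k_0<n$ and $k_1>Q-n$ with
$$\|v_{k_0}\|^2,\ \|v_{k_1}\|^2\le2QR/n.\tag{12}$$
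Let $I=\{k_0+1,\dots,k_1\}$ and $\Lambda_I=Q^{-1}\sum_{q\in I}\log(K_{qq}/m)$. At most $2n$ labels lie outside $I$, and $K_{qq}\le1+2QR$ for every $q$. Thus
$$\Lambda\le\Lambda_I+C(1+R)Q^{-2/3}\log Q,$$
and (11) gives
$$R-E_m\le\Lambda_I/\kappa+C(1+R)\varepsilon.\tag{13}$$

### B.2 The effect of the dimension

We claim that in both regimes
$$R\le C\qquad\text{and}\qquad R-E_m\le\Lambda_I/\kappa_*+C\varepsilon.\tag{14}$$

In regime (B), Jensen's inequality gives $\Lambda\le\log(1+2R)$. Then (11) bounds $R$, and (13) gives the second assertion.

In regime (A), the matrix $(K_{qj})_{q,j\in I}$ is nonnegative and has rank at most $p+1=m$. Its row sums are
$$\rho_q=|I|+x_q^\top(v_{k_1}-v_{k_0})>0.$$
Dividing each row by its sum gives a stochastic matrix. This matrix has at most $m$ nonzero eigenvalues, each of modulus at most one, so its trace satisfies
$$\sum_{q\in I}K_{qq}/\rho_q\le m.$$
Using $\log t\le t-1$ and then (12), we obtain
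$$Q\Lambda_I=\sum_{q\in I}\Big(\log\frac{|I|K_{qq}}{m\rho_q}+\log\frac{\rho_q}{|I|}\Big)\le\frac1{|I|}\sum_{q\in I}x_q^\top(v_{k_1}-v_{k_0})\le CRQ^{1/3}.$$
Hence $\Lambda_I/\kappa\le CR\varepsilon$, and (13) bounds $R$. Since $0\le1/\kappa-1/\kappa_*\le1/\kappa$, we also have $(1/\kappa-1/\kappa_*)\Lambda_I\le C\varepsilon$. This proves (14).

Applying $\log t\le t-1$ once more, with $1/\kappa_*=m\nu_0$, gives
$$QR\le QE_m+\nu_0\sum_{q\in I}(K_{qq}-m)+CQ\varepsilon.\tag{15}$$

### B.3 The energy inequality

Define finitely supported sequences on $\mathbb Z$ by
$$\tilde x_q=x_q\mathbf 1[q\in I],\qquad\tilde v_k=v_k\mathbf 1[k_0\le k\le k_1],\qquad y_q=\sum_{|j|<m}\nu_j(\tilde v_{q+j}-\tilde v_{q+j-1}).$$
Let $V(\omega)=\sum_k\tilde v_ke^{-ik\omega}$. The Fourier transform of $y$ is $F(\omega)(1-e^{-i\omega})V(\omega)$. Parseval's identity and item 2 of Lemma A.1 give
$$\sum_k\|\tilde v_k\|^2-\sum_q\|y_q\|^2=\frac1{2\pi}\int_0^{2\pi}\Big(1-\frac{F^2}{\phi^2}\Big)\|V\|^2\,d\omega\ge c\sum_k\|\tilde v_{k+m}-\tilde v_k\|^2.$$
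Consequently,
$$QR\ge\sum_{q\in I}x_q^\top y_q+\frac12\mathcal D,\tag{16}$$
where
$$\mathcal D=\sum_{q\notin I}\|x_q\|^2+\sum_{q\in\mathbb Z}\|\tilde x_q-y_q\|^2+c\sum_{k\in\mathbb Z}\|\tilde v_{k+m}-\tilde v_k\|^2.$$

For $q\in I$ and $j\in\mathbb Z$, put $\tilde K_{qj}=1+x_q^\top(\tilde v_j-\tilde v_{j-1})$. There are three cases:

- For $j\in I$, it equals $K_{qj}\ge0$.
- For $j\in\{k_0,k_1+1\}$, it is $O(Q^{5/6})$ by (12) and (14).
- For all other $j$, it equals $1$.

By item 3 of Lemma A.1,
$$x_q^\top y_q=E_m+\nu_0(K_{qq}-m)+\sum_{0<|j|<m}\nu_j\tilde K_{q,q+j}.$$
Insert this into (16) and compare with (15). The terms containing $K_{qq}$ cancel, and $(Q-|I|)E_m=O(Q^{1/3})$. At most $2m$ of the remaining terms $\tilde K_{q,q+j}$ can be negative, and each of those is $O(Q^{5/6})$. Since every $\nu_j$ is positive,
$$\mathcal D+\sum_{q\in I}\sum_{0<|j|<m}|\tilde K_{q,q+j}|\le CQ\varepsilon=o(Q).\tag{17}$$

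### B.4 Proof of MNC2 and MNC3

Write $a_q\simeq a_q'$ if $\sum_{q\in I}|a_q-a_q'|=o(Q)$. By (17), $\tilde K_{q,q+j}\simeq0$ for $0<|j|<m$. Since $\sum_q\|x_q\|^2=O(Q)$, Cauchy–Schwarz and (17) also give, for each fixed $l$,
$$\sum_{j=l}^{l+m-1}\tilde K_{q,q+j}=m+x_q^\top(\tilde v_{q+l+m-1}-\tilde v_{q+l-1})\simeq m.$$
Taking $l=0$ shows that $K_{qq}\simeq m$. Subtracting the relations for consecutive $l$ shows that $\tilde K_{q,q+l+m}\simeq\tilde K_{q,q+l}$. Therefore
$$\tilde K_{q,q+l}\simeq m\,\mathbf 1[m\text{ divides }l]=1+\sum_{r=1}^{m-1}e^{il\omega_r}.$$
Using (17) again,
$$x_q^\top\tilde x_{q+l}\simeq x_q^\top y_{q+l}=\sum_j\nu_j(\tilde K_{q,q+l+j}-1)\simeq\sum_{r=1}^{m-1}F(\omega_r)e^{il\omega_r}=\Gamma_m(l).$$

It remains to account for the $o(Q)$ labels $q$ for which $q$ or $q+l$ lies outside $I$. By (17) and $\|x_q\|^2\simeq E_m$, they contribute $o(Q)$ to $\sum_q\|x_q\|^2$. By Cauchy–Schwarz and $R\le C$, they contribute $o(Q)$ to the sums in MNC2 and MNC3. Both properties follow.

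### B.5 The common simplex

Assume regime (A), so that all vectors lie in $\mathbb R^{m-1}$. By MNC2 and MNC3, we can choose $q_0=q_0(Q)$ such that, for all $0\le l,j<m$,
$$x_{q_0+l}^\top x_{q_0+j}\to\Gamma_m(j-l),\qquad K_{q_0+l,\,q_0+j}\to m\,\mathbf 1[l=j].$$
By compactness, after orthogonal transformations we have $x_{q_0+l}\to x_l^\circ$. These limits are affinely independent. The $m$ affine functions
$$x\mapsto\frac{1+x^\top(v_{q_0+j}-v_{q_0+j-1})}m,\qquad0\le j<m,$$
therefore converge to the barycentric coordinates of the simplex $\operatorname{conv}\{x_0^\circ,\dots,x_{m-1}^\circ\}$. By (2), they are nonnegative at *every* $x_q$.

By MNC2 with $l=0$, there is $\delta_Q\to0$ such that all but $o(Q)$ labels satisfy $|\|x_q\|^2-E_m|\le\delta_Q$. The remaining labels contribute $o(Q)$ to $\sum_q\|x_q\|^2$. Any limit point of features satisfying this bound belongs to both the simplex and its circumscribed sphere, so it is a vertex. Choosing $x^\circ_{\sigma(q)}$ to be a vertex nearest to $x_q$ proves (8).

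The function $\Gamma_m$ takes finitely many values. Hence (8) and MNC2 imply
$$\Gamma_m\big(\sigma(q+l)-\sigma(q)\big)=\Gamma_m(l),\qquad l=1,2,$$
for all but $o(Q)$ labels. By (6), this means $\sigma(q+l)-\sigma(q)\equiv\pm l$. Outside $o(Q)$ positions, successive increments of $\sigma$ are therefore equal to each other and to $\pm1$ modulo $m$. Cutting the label range at the exceptional positions completes the proof of Theorem 4.3. ∎

## C Derivation of the vanishing-regularization limit

**Lemma C.1.** *The matrix $M=AS$ has rank $Q$, and its polar factor $U=(MM^\top)^{-1/2}M$ satisfies $U_{qk}S_{qk}>0$ for all $q,k$.*

*Proof.* The equation $S\xi=\zeta$ is equivalent to
$$\zeta_{q+1}-\zeta_q=2\xi_q\quad(1\le q<Q),\qquad\zeta_1+\zeta_Q=2(\xi_0-\xi_Q).$$
Thus $S$ has rank $Q$. For $\Omega=(SS^\top)^{-1}$,
$$\zeta^\top\Omega\zeta=\min_{S\xi=\zeta}\|\xi\|^2=\frac14\sum_{q<Q}(\zeta_{q+1}-\zeta_q)^2+\frac18(\zeta_1+\zeta_Q)^2.\tag{18}$$
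We have $U=\frac2\pi\int_0^\infty(MM^\top+\tau^2)^{-1}M\,d\tau$, so it suffices to check the signs of the integrand.

Fix $\tau>0$ and $k$, and define $\zeta$ by $A\zeta=\tau^2(MM^\top+\tau^2)^{-1}Me_k$. Then $\zeta$ minimizes
$$\|A\zeta\|^2+\tau^2(\zeta-Se_k)^\top\Omega(\zeta-Se_k).$$
Substitute $\zeta_q=S_{qk}y_q$, and regard the terms of (18) as edges of a cycle on $\{1,\dots,Q\}$. Exactly one edge $\{i,j\}$ gives a term $c_0(2-y_i-y_j)^2$ with $c_0>0$. It is $\{k,k+1\}$ if $0<k<Q$, and $\{1,Q\}$ otherwise. The other edges give the quadratic form of a weighted path Laplacian $L$. Stationarity reads
$$(A^2+\tau^2L)y=\tau^2c_0\,\rho\,(e_i+e_j),\qquad\rho=2-y_i-y_j.$$
The matrix on the left is irreducible and positive definite, with nonpositive off-diagonal entries, so its inverse is entrywise positive. If $\rho\le0$, then $y\le0$ and hence $\rho\ge2$, a contradiction. Thus $\rho>0$ and $y>0$. ∎

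*Proof of Theorem 4.4.* Since $p\ge Q$, the smallest penalty among the factorizations of a given $Z$ is $\lambda\|AZ\|_*$, where $\|\cdot\|_*$ is the nuclear norm (Srebro et al., 2004). Let $\mathcal L(Z)$ denote the likelihood term of (1). Every positive multiple of $S$ is feasible. Comparison with large multiples shows that $\mathcal L(Z)\to0$ for minimizers as $\lambda\to0$.

Put $t=\|AZ\|_*/\|AS\|_*$. Then $t\to\infty$, and optimality gives $\mathcal L(Z)\le\mathcal L(tS)$. Let
$$\gamma=\min_{q,k}S_{qk}(Z_{qk}-b_k).$$
By (2), this minimum is attained with $k\in\{q-1,q\}$. Since $f$ is even, for large $t$ we obtain
$$(\min_q\alpha_q)\,g(-\gamma)\le\mathcal L(Z)\le\mathcal L(tS)\le4\,g\big(-t+\max_k|b_k|\big).$$
In particular, $\gamma\to\infty$. The distribution function of a log-concave density is log-concave, so $\log g$ has slope at least $2f(0)$ on $(-\infty,0]$. The displayed inequality therefore gives $\gamma\ge t-O(1)$.

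The matrices $Z/t$ are bounded. Each limit point $\bar Z$ satisfies $S_{qk}\bar Z_{qk}\ge1$ and $\|A\bar Z\|_*=\|AS\|_*$. By Lemma C.1 and $\|U\|_{\rm op}=1$,
$$\|A\bar Z\|_*\ge\langle U,A\bar Z\rangle\ge\langle U,AS\rangle=\|AS\|_*,$$
and the middle inequality is strict unless $\bar Z=S$. Hence $Z/t\to S$.

The probability of each true label tends to one because $\mathcal L(Z)\to0$. Finally, $S$ has rank $Q$, so $Z$ has rank $Q$ for small $\lambda$, and the class means are linearly independent. ∎
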